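# Centroid-Linkage Clustering Needs $\log^2 n$ Random Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far $n$ points can be randomly projected before running Centroid-Linkage Hierarchical Agglomerative Clustering (HAC). For the merges found in the projection to be $(1+\epsilon)$-approximate for the original points, $\Theta(\epsilon^{-2}\log^2 n)$ dimensions are necessary and sufficient. The lower bound holds for every distribution over linear maps.

Below this threshold the failure is drastic. A Gaussian projection to $k$ dimensions with $\log n\ll k\ll\log^2 n$ preserves all pairwise distances up to $1+o(1)$, yet its worst-case approximation ratio is $n^{1/2-o(1)}$. For Ward's linkage, the ratio can be $\Omega(n/k)$ for every $k\gg\log^3 n$.

## 1 Introduction

Hierarchical Agglomerative Clustering (HAC) builds a hierarchy on $n$ points in $\mathbb R^d$ by repeatedly merging a closest pair of clusters. In *Centroid-Linkage HAC*, clusters are compared through their centroids. Bateni et al. [2] gave a subquadratic algorithm for the $c$-approximate version, where a merge may be up to $c$ times as long as the shortest one available.

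A central difficulty in their work is adaptivity. The answers of a randomized data structure decide which clusters merge, so the centroids it later receives depend on its own randomness. They protect against this with a union bound over a net, at the price of an extra factor of about $d$ in the running time. They also point out that an earlier analysis [1] overlooked the dependence.

HAC, however, is a fixed greedy rule on a fixed input, and it is not clear that it can exploit the randomness it sees. The question is cleanest for the most common randomized tool in high dimensions:

> *If we project the input at random and run exact HAC on the image, how many dimensions make the result an approximate HAC of the original points?*

For single, complete and average linkage, the Johnson–Lindenstrauss (JL) lemma [9] shows that $O(\epsilon^{-2}\log n)$ dimensions suffice. Their linkage values are minima, maxima and means of input distances. For centroid linkage, the same dimension preserves the $2n-1$ centroids of any *fixed* hierarchy. So adaptivity is the only possible obstacle. We show that it is a real one and determine its cost.

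**Contribution 1: Lower Bounds for Centroid-Linkage.** Every random linear map chosen independently of the input needs $\Omega(\epsilon^{-2}\log^2 n)$ dimensions to guarantee ratio $1+\epsilon$ (Theorem 2). For Gaussian maps to $k\ge C\log n$ dimensions, the ratio can be as large as $\sqrt n\cdot 2^{-O(\sqrt k)}$ (Theorem 3).

The proofs program HAC to attack the projection $\Pi$. We fix a direction $u$ and build a tournament in which a cluster is offered two partners, displaced along opposite directions $\pm e$. The order in which the partners are completed makes HAC choose according to the sign of $\langle \Pi e,\Pi u\rangle$. In the original space the chosen displacements are orthogonal and average out. In the projection they all lean the same way, and each round moves the centroids by about $1/\sqrt k$. There is room for $\Theta(\log n)$ rounds.

**Contribution 2: Matching Upper Bounds.** A Gaussian map to $O(\epsilon^{-2}\log^2 n)$ dimensions gives ratio $1+\epsilon$, and $O(\log n)$ dimensions give ratio $O(\sqrt n)$ (Theorem 4). No bound on the aspect ratio is needed. Thus Theorem 2 is tight up to a constant factor in the dimension, and Theorem 3 is tight up to $n^{o(1)}$ whenever $k=o(\log^2 n)$.

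**Contribution 3: A Linear Lower Bound for Ward's Linkage.** Ward's method merges the pair that least increases the k-means cost. A JL map preserves the k-means cost of every partition, so one might expect Ward's method to be safe. We show that its ratio after a Gaussian projection can be $\Omega(n/k)$ (Theorem 5). For a constant ratio, one may as well preserve the entire span of the input.

### 1.1 Related Work

Most work on dimension reduction for clustering preserves the value of an objective. Examples include k-means and k-median [13], subspace approximation [4] and min-sum clustering [7]. For hierarchies, Narayanan, Silwal, Indyk and Zamir [14] study single linkage through the cost of the minimum spanning tree, and Schneider and Vlachos [16] use random projections to speed up hierarchical clustering. We use the merge-by-merge notion of approximation from [1, 2]. We know of no earlier lower bound on the projection dimension under this notion that goes beyond the $\epsilon^{-2}\log n$ needed for pairwise distances [11].

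Hardt and Woodruff [8] showed that an interactive adversary can break any linear sketch of small dimension; see Cohen and Stemmer [6] for recent attacks. The closest earlier idea is an attack of Cherapanamjeri and Nelson [5, Section 5]. It signs random vectors by their projected inner product with a fixed direction and then adds them up. We use the same signs. In those works an outside attacker chooses inputs after seeing answers. Here the input is fixed first, and the work lies in making the greedy rule carry out the attack, over logarithmically many rounds in the case of centroid linkage.

Our upper bounds use the matrix deviation inequality [12, 15]. They also use the fact that clusters spread slowly as they grow. This is similar in spirit to the potential argument that bounds dendrogram height in [3].

## 2 Preliminaries

Norms are Euclidean and logarithms are natural unless a base is shown. We assume that $n$ is sufficiently large, and $C$ denotes a sufficiently large absolute constant.

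### 2.1 Formal Description of Projected HAC

An *input* is a finite multiset $P\subset\mathbb R^d$. Write $\mathrm{cent}(X)$ for the mean of a cluster $X$. The centroid linkage of $X$ and $Y$ is $\|\mathrm{cent}(X)-\mathrm{cent}(Y)\|$, which we call their *distance*. Their Ward linkage, or *cost*, is
$$W(X,Y)=\frac{|X||Y|}{|X|+|Y|}\,\|\mathrm{cent}(X)-\mathrm{cent}(Y)\|^2 .$$

A *run* starts from singletons and merges two active clusters at a time until one remains. It is *$c$-approximate* if every merged pair has linkage at most $c$ times the minimum over active pairs. It is *exact* if this holds with $c=1$.

**Definition 1 (Projected Run).** Let $\Pi:\mathbb R^d\to\mathbb R^k$ be linear. A *projected run* is an exact run on $\Pi P$, viewed as a run on $P$. Its *ratio* is the least $c\ge1$ for which it is $c$-approximate on $P$, or $\infty$ if there is none.

All our bounds hold however ties are broken. Distances and costs refer to the original space unless we call them projected.

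### 2.2 Gaussian Maps

A *Gaussian map* is a $k\times d$ matrix with independent $N(0,1/k)$ entries. Almost surely it sends distinct input points to distinct points. For $T\subset\mathbb R^d$, let $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

**Theorem 1 (Matrix Deviation, [15] and [12, Theorem 1.4]).** *Let $\Pi$ be a Gaussian map, let $T$ be a subset of the unit ball, and let $t\ge1$. With probability at least $1-e^{-t^2}$,*
$$\sup_{x\in T}\big|\|\Pi x\|-\|x\|\big|=O\big((w(T)+t)/\sqrt k\big).$$

We also need to understand vectors that depend on $\Pi$ through certain signs. On these, $\Pi$ behaves like a shear followed by a JL map. The proof is in Appendix A.

**Lemma 1 (Shear).** *Let $\Pi$ be a Gaussian map, and let $u$ and $(e_i)_{i\in I}$ be orthonormal. Define*
$$\sigma_i=-\operatorname{sign}\langle\Pi e_i,\Pi u\rangle,\qquad \kappa=\sqrt{\frac{2}{\pi k}},\qquad \tau(x)=\kappa\sum_{i\in I}\sigma_i\langle x,e_i\rangle .$$
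*For each sign vector $\sigma$, fix a set $V_\sigma$ of at most $n^3$ vectors. There is $\eta=O(\sqrt{\log n/k})$ such that, with probability at least $1-1/n$, every $x\in V_\sigma$ satisfies*
$$\big|\,\|\Pi x\|-\|x-\tau(x)u\|\,\big|\le\eta\|x\| .$$

## 3 Lower Bounds for Centroid-Linkage

This section proves two lower bounds from one construction. The first applies to all linear maps.

**Theorem 2 (Lower Bound for All Linear Maps).** *Let $0<\epsilon\le1/100$, $d\ge n$ and $k\le \frac1C\min\{d,\ \epsilon^{-2}\log^2n\}$. For every distribution over nonzero linear maps $\Pi:\mathbb R^d\to\mathbb R^k$, there is an input of at most $n$ points on which, with probability at least $0.9$, every projected centroid run has ratio greater than $1+\epsilon$.*

The second shows how large the ratio becomes below the threshold.

**Theorem 3 (Polynomial Ratio for Gaussian Maps).** *Let $d\ge n$, and let $\Pi$ be a Gaussian map with $k\ge C\log n$. There is an input of at most $n$ points on which, with probability at least $1-2/n$, every projected centroid run has ratio at least $\sqrt n\cdot2^{-C\sqrt k}$.*

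### 3.1 Instance Description

The parameters are integers $L\ge1$ and $H\ge0$, and a small $\delta>0$.

**Tree.** Take a rooted tree with all leaves at depth $L+H$, and let $h(v)$ be the height of a node $v$.

- If $1\le h(v)\le L$, then $v$ is a *selection node* with three children $v^0,v^+,v^-$.
- If $h(v)>L$, then $v$ is an *averaging node* with two children $v^+,v^-$.

A node is *below* $v$ if it lies in the subtree of $v$, including $v$ itself. Put $s_v=2$ if $h(v)\le L$, and $s_v=2^{1-j}$ if $h(v)=L+j$. Put $\lambda_v=\sqrt{5/2-s_v}$, so that $\lambda_v^2\ge1/2$.

**Anchors.** Choose an orthonormal *frame* consisting of a vector $u$, a vector $f_v$ for each internal node, and a vector $e_v$ for each selection node and each leaf. The root $\rho$ has anchor $p_\rho=0$. The remaining anchors are
$$p_{v^\pm}=p_v\pm\lambda_vf_v\qquad\text{for an averaging node } v,$$
$$p_{v^0}=p_v-\lambda_vf_v,\qquad p_{v^\pm}=p_v+\lambda_vf_v\pm2e_v\qquad\text{for a selection node } v.$$

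**Points.** Each leaf $\ell$ contributes the two points $p_\ell+\sqrt2\,e_\ell\pm a_\ell/2$. If $\ell$ is the $0$-child of its parent, then $a_\ell=0$ and the points coincide. Otherwise we call $\ell$ a *gate*, call its points *endpoints*, and set $a_\ell=3.2\,(u+b_\ell)$. The vector $b_\ell$ is a sum with one term for each selection ancestor $v$ of $\ell$. With $j=L+1-h(v)$, this term is
$$-\delta^{2j-1}u\ \text{ if $\ell$ is below }v^0,\qquad\qquad \pm\delta^{2j}e_v\ \text{ if $\ell$ is below }v^\pm .$$
Thus $\|b_\ell\|=O(\delta)$. The gates are nearly parallel and nearly equal in length, and their small differences will schedule the run.

So far there are $2\cdot3^L2^H$ points, and equally many frame vectors. Each proof adds one or two further points, called *probes*.

**Intended clusters.** Suppose we are given a sign $\sigma_v\in\{\pm1\}$ for each selection node. Call $v^{\sigma_v}$ the *winner* and $v^{-\sigma_v}$ the *loser*. Every internal node has exactly two children that are not losers, and we call them its *kept* children.

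For a leaf $v$, let $X_v$ consist of its two points. For an internal node, let $X_v$ be the union of the clusters of its kept children. These two clusters have equal size. Hence $m_v:=\mathrm{cent}(X_v)=p_v+\xi_v$, where
$$\xi_v=\begin{cases}\sqrt2\,e_v& v\text{ a leaf},\\ \sigma_ve_v+\tfrac12(\xi_{v^0}+\xi_{v^{\sigma_v}})& v\text{ a selection node},\\ \tfrac12(\xi_{v^+}+\xi_{v^-})& v\text{ an averaging node}.\end{cases}\tag{1}$$
By induction, $\|\xi_v\|^2=s_v$. Every $m_v$ is orthogonal to $u$. Since $p_v\perp\xi_v$, we also have
$$\|m_v\|^2\ge s_v+\mathrm{depth}(v)/2.\tag{2}$$

### 3.2 Instance Analysis

We first show that the intended merges are shorter than the unintended ones, whatever the signs. Two siblings are *partners* unless they are the children $y^+,y^-$ of a selection node $y$.

**Lemma 2.** *Suppose $X_v$ and $X_w$ are disjoint. If $v$ and $w$ are partners, then $\|m_v-m_w\|^2=10$. Otherwise $\|m_v-m_w\|^2\ge10.5$.*

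*Proof.* Suppose first that neither node is below the other. Then $p_v-p_w$, $\xi_v$ and $\xi_w$ use disjoint sets of frame vectors, so
$$\|m_v-m_w\|^2=\|p_v-p_w\|^2+s_v+s_w .$$
For the children of an averaging node $y$, this is $4\lambda_y^2+4s_y=10$. For a selection node $y$, it is $2+4+4=10$ for $y^0,y^\pm$ and $20$ for $y^+,y^-$. Replacing either node by one of its children adds at least $1/2$ to the first term and does not decrease the others. This covers all incomparable pairs.

Now suppose $w$ is below $v$, and let $v=y_0,y_1,\dots$ be the path to $w$. The clusters are disjoint, so some step of the path enters a loser. Let the first such step leave $y_j$. Then $s_w=2$, and $\xi_w$ is orthogonal to both $\xi_v$ and $p_w-p_v$. Therefore
$$\|m_v-m_w\|^2=2+s_v+\Big(\|p_w-p_v\|^2-2\langle p_w-p_v,\xi_v\rangle\Big).$$
For a selection node $y_i$, equation (1) shows that $\langle\xi_v,e_{y_i}\rangle$ equals $2^{-i}\sigma_{y_i}$ if $i\le j$, and $0$ if $i>j$. So the step leaving $y_i$ contributes $\lambda_{y_i}^2$ to the bracket, plus

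- $4-4\cdot2^{-i}\ge0$ if $i<j$ and the step enters a winner,
- $4+4\cdot2^{-j}$ if $i=j$,
- $0$ or $4$ in all other cases.

Since $s_v+\lambda_v^2=5/2$, the total is at least $8.5+j/2+4\cdot2^{-j}$. This is at least $10.5$ for every integer $j\ge0$. ∎

Call a clustering *regular* if each cluster is a set $X_v$, a single endpoint, or a single probe. In a regular clustering, a *tree pair* consists of the clusters of two partners. A *gate pair* consists of the two endpoints of one gate.

**Observation 1.** *In a regular clustering, tree pairs have distance $\sqrt{10}$ and gate pairs have distance $3.2\pm O(\delta)$. For any other pair without a probe, the difference $x$ of the centroids satisfies one of the following.*

1. *The component of $x$ orthogonal to $u$ has norm at least $\sqrt{10.5}-O(\delta)$.*
2. *The pair is an endpoint of a gate $y^\pm$ together with $X_{y^0}$, and $\|x\|^2=12.56\pm O(\delta)$.*

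*Proof.* An endpoint of $\ell$ lies within $O(\delta)$ of $m_\ell\pm1.6u$. The only partner of a gate is a leaf that is not a gate. Now apply Lemma 2. ∎

From now on the signs are determined by the map:
$$\sigma_v=-\operatorname{sign}\langle\Pi e_v,\Pi u\rangle .$$
Call $\Pi$ *generic* if none of these inner products is zero. Call a generic map *ordered* if, for every selection node $v$, we have $\|\Pi a_\ell\|<\|\Pi a_{\ell'}\|$ whenever $\ell$ is a gate below a kept child of $v$ and $\ell'$ is a gate below its loser.

**Lemma 3.** *Fix the frame and a generic $\Pi$. Then $\Pi$ is ordered for all sufficiently small $\delta$.*

*Proof.* Take $v,\ell,\ell'$ as above, and let $j=L+1-h(v)$. Up to the factor $3.2^2$, the difference $\|\Pi a_\ell\|^2-\|\Pi a_{\ell'}\|^2$ equals
$$\big\langle\Pi(b_\ell-b_{\ell'}),\ \Pi(2u+b_\ell+b_{\ell'})\big\rangle .$$
The terms from proper ancestors of $v$ cancel in $b_\ell-b_{\ell'}$. The expression is a polynomial in $\delta$. Its lowest-order term is $-2\|\Pi u\|^2\delta^{2j-1}$ if $\ell$ is below $v^0$, and $4\sigma_v\langle\Pi e_v,\Pi u\rangle\delta^{2j}$ if $\ell$ is below the winner. Both are negative. ∎

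Consequently, for a random map and frame, the probability of being generic but not ordered tends to $0$ with $\delta$. The next lemma shows that an ordered map makes HAC play the tournament.

**Lemma 4.** *Let $\Pi$ be ordered. Consider a projected run that first merges all coincident points. Suppose that, whenever its clustering is regular and $X_\rho$ has not been formed, it merges a tree pair if one exists, and otherwise a gate pair if one exists. Then the run forms $X_\rho$. At that moment the clustering is regular, has no tree pair, and has a gate pair.*

*Proof.* We maintain the following invariant: the clustering is regular, there is at most one tree pair, and any tree pair belongs to the kept children of a node. This holds once the coincident points are merged, since there is then no tree pair.

While the invariant holds, a cluster $X_w$ is only ever merged with its kept sibling. Induction on height therefore gives:

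(∗) If there is no tree pair and all gates contained in $X_v$ have been merged, then $X_v$ has been formed.

In particular, a tree pair or gate pair exists until $X_\rho$ is formed.

Each merge removes the tree pair, if there is one, and creates one cluster $X_w$. Any new tree pair contains $X_w$. To maintain the invariant, it therefore suffices to show that a loser never belongs to a tree pair.

Let $v$ be a selection node. The cluster of its loser contains a gate, so consider the moment just before the first gate below the loser is merged. There is no tree pair at that moment. The run is exact in the projection, so gates are merged in order of projected length. Since $\Pi$ is ordered, all gates in $X_v$ have already been merged. By (∗), $X_v$ has been formed. So the cluster of $v^0$, the loser's only partner, is no longer active. This proves the invariant.

The root has no partner, so no tree pair remains when $X_\rho$ is formed. Let $\ell$ be the last gate merged before then. Every merge since $\ell$ involved the cluster created by the previous merge. Hence $\ell$ is contained in $X_\rho$ and is a winner. Its losing sibling is a gate of greater projected length, which is still unmerged. ∎

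We can now prove both theorems. For the first we need no distortion bound on $\Pi$, because a run of small ratio must respect the gaps in Observation 1.

**Proof of Theorem 2.** Take $H=0$ and $L=\lfloor\log_3((n-2)/2)\rfloor$. Add the probes $z_+=r_+u$ and $z_-=-r_-u$, where $r_+=\sqrt8$ and $r_-=\sqrt8+4\epsilon$. Choose the frame uniformly at random in $\mathbb R^d$, independently of $\Pi$.

*The root drifts.* Fix $\Pi$. Let $B=\Pi^{\mathsf T}\Pi$, and let $Q$ be the orthogonal projection onto its range. Put $\gamma=\|\Pi u\|^2$, which is positive almost surely. We have
$$\gamma=\langle Bu,Qu\rangle\le\|Bu\|\,\|Qu\| .$$
Since $\mathbb E\|Qu\|^2\le k/d$, with probability at least $0.99$ we have $\|Qu\|^2\le100k/d\le1/2$. On this event the vector $y=Bu-\gamma u$, which is orthogonal to $u$, satisfies
$$\|y\|^2=\|Bu\|^2-\gamma^2\ge\frac{\gamma^2d}{200k}.$$

Condition on such a $u$. The numbers $\langle\Pi e_v,\Pi u\rangle=\langle e_v,y\rangle$ are jointly distributed as $\|y\|N_v/\|N\|$, where the $N_v$ are distinct coordinates of a standard Gaussian vector $N\in\mathbb R^{d-1}$. In particular, $\Pi$ is almost surely generic. By (1),
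$$-\langle\Pi m_\rho,\Pi u\rangle=\frac{\|y\|}{\|N\|}\,S,\qquad S=\sum_v2^{-\mathrm{depth}(v)}|N_v|-\sqrt2\cdot2^{-L}\sum_\ell N_\ell .$$
The sums range over the selection nodes and leaves reached from $\rho$ through kept children. There are $2^j$ such nodes at depth $j$.

Given the signs $\sigma$, the summands are independent, and $S$ has mean $L\sqrt{2/\pi}$ and variance at most $2$. So $S\ge L/2$ with probability at least $0.99$. Also $\|N\|\le10\sqrt d$ with probability at least $0.99$. When both events hold, our assumption on $k$ gives
$$-\langle\Pi m_\rho,\Pi u\rangle\ge\frac{\gamma L}{300\sqrt k}>2\epsilon\gamma .$$
Therefore
$$\|\Pi(m_\rho-z_+)\|^2-\|\Pi(m_\rho-z_-)\|^2=(r_++r_-)\big(-2\langle\Pi m_\rho,\Pi u\rangle-4\epsilon\gamma\big)>0.\tag{3}$$

Choose $\delta$ so small that all $O(\delta)$ errors are below $10^{-3}$, and that $\Pi$ is generic but not ordered with probability at most $0.01$. By averaging, there is a fixed frame for which, with probability at least $0.96$, the map is ordered and (3) holds. This frame defines our input.

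*The drift forces a bad merge.* Suppose that such a map has a projected run of ratio at most $1+\epsilon$. The run must merge the coincident points first. Consider a regular clustering that does not contain $X_\rho$. By (2), a probe has distance at least $\sqrt{10.5}$ from every other cluster. Together with Observation 1, this gives three ranges of distances:

- tree pairs have distance $\sqrt{10}$;
- gate pairs have distance in $[3.199,\,3.201]$;
- all other pairs have distance at least $3.239$.

Consecutive ranges differ by a factor greater than $1.01$. Hence the run satisfies the hypothesis of Lemma 4.

When $X_\rho$ is formed, its distance to $z_+$ is $\sqrt{10}$. Its squared distance to $z_-$ is $2+r_-^2>10(1+\epsilon)^2$. There is no tree pair, so all remaining pairs have distance at least $3.199$. The run must therefore merge $X_\rho$ with $z_+$. By (3), this is not a closest pair in the projection, a contradiction. ∎

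For the second theorem, the averaging levels remove the true displacement of the root while keeping its projected displacement.

**Proof of Theorem 3.** Take $L=\lceil10\sqrt k\rceil$, and let $H$ be the largest integer with $2\cdot3^L2^H\le n-1$. If $H<21$, the claimed bound is at most $1$, so assume $H\ge21$. Use any frame and the single probe $z=0$. Choose $\delta$ so small that $\Pi$ is ordered with probability at least $1-1/n$ and all $O(\delta)$ errors are below $10^{-3}$.

Apply Lemma 1 with $I$ the set of selection nodes. Let $V_\sigma$ consist of all differences among the input points and the centroids $m_v$. We may assume $\eta,\kappa\le10^{-3}$. By (1),
$$\tau(\xi_v)=\kappa\min\{h(v),L\}.$$
Consider a pair in a regular clustering, and let $x$ be the difference of its centroids. The $u$-component of $x$ has size at most $3.2+O(\delta)$. There are five cases.

1. For a tree pair, the two nodes have equal height, so $|\tau(x)|\le2\kappa$. Hence $\|\Pi x\|\le3.17$.
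2. For a gate pair, $|\tau(x)|=O(\delta)$. Hence $\|\Pi x\|\in[3.19,\,3.21]$.
3. Suppose the component $x'$ of $x$ orthogonal to $u$ has norm at least $\sqrt{10.5}-O(\delta)$. Then $\|x\|\le2\|x'\|$, so $\|\Pi x\|\ge(1-2\eta)\|x'\|\ge3.23$. By (2), this case includes $z$ paired with an endpoint, or with any $X_v$ of depth at least $21$.
4. In the second case of Observation 1, $|\tau(x)|\le2\kappa+O(\delta)$. Hence $\|\Pi x\|\ge3.5$.
5. Suppose the pair is $z$ and $X_v$, with $\mathrm{depth}(v)<21$. Then $v$ is an averaging node, so $\tau(m_v)=\kappa L\ge7$. Since $m_v\perp u$, we get $\|\Pi x\|\ge(1-\eta)\sqrt{\|m_v\|^2+49}\ge6$.

Thus every projected run satisfies the hypothesis of Lemma 4. Case 5 includes $v=\rho$, so the merge that follows the formation of $X_\rho$ is a gate pair. Its distance exceeds $3$, while $X_\rho$ and $z$ are active at distance $\sqrt{s_\rho}=2^{(1-H)/2}$. The ratio is therefore at least
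$$2\cdot2^{H/2}\ge\sqrt{n-1}\cdot3^{-L/2}\ge\sqrt n\cdot2^{-C\sqrt k}.\qquad∎$$

## 4 Matching Upper Bounds

We now show that no input does substantially more damage than those of Section 3.

**Theorem 4 (Upper Bounds for Gaussian Maps).** *Let $P$ be any input of $n$ points, let $0<\epsilon\le1$, and let $\Pi$ be a Gaussian map with $k\ge C\log n$. With probability at least $1-3/n$, every projected centroid run has ratio $O(\sqrt n)$. If $k\ge C\epsilon^{-2}\log^2n$, then with the same probability every such run has ratio at most $1+\epsilon$.*

### 4.1 Structure of Exact Runs

Bateni et al. [2] observe that merge distances can drop arbitrarily in constant-approximate runs, and they measure such inversions experimentally. In exact runs the drop is bounded.

**Lemma 5.** *At any point of an exact centroid run, let $R$ be the largest merge distance so far, with $R=0$ initially. Then every two active clusters have distance at least $R/\sqrt2$.*

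*Proof.* We prove by induction that, in addition, every pair not involving the newest cluster has distance at least $R$. Suppose centroids $x,y$ at distance $r$ merge into $z=(1-t)x+ty$. For any other centroid $q$, the standard update formula [10] gives
$$\|z-q\|^2=(1-t)\|x-q\|^2+t\|y-q\|^2-t(1-t)r^2 .$$

If $r\ge R$, then $r$ is the new maximum. All old pairs have distance at least $r$, and $\|z-q\|^2\ge3r^2/4$.

If $r<R$, then one of the merged clusters is the newest, say that of $x$. So $\|y-q\|\ge R$ and $\|x-q\|\ge r\ge R/\sqrt2$. Hence
$$\|z-q\|^2\ge(1-t)^2r^2+tR^2\ge(1+t^2)R^2/2 .$$
Pairs not involving $z$ still have distance at least $R$. ∎

Let $\mathrm{Var}(X)$ be the mean of $\|p-\mathrm{cent}(X)\|^2$ over $p\in X$.

**Lemma 6.** *A cluster $X$ built by merges of distance at most $R$ has $\mathrm{Var}(X)\le R^2\log|X|$.*

*Proof.* Suppose $X$ is formed by merging $Y$ and $Z$ at distance $r$, and put $t=|Z|/|X|$. Then
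$$\mathrm{Var}(X)=(1-t)\mathrm{Var}(Y)+t\,\mathrm{Var}(Z)+t(1-t)r^2,$$
$$\log|X|\ge(1-t)\log|Y|+t\log|Z|+t\log(1/t).$$
The claim follows by induction, since $\log(1/t)\ge1-t$. ∎

### 4.2 Analysis of the Projection

The two lemmas confine every direction that a run can examine to a small set that does not depend on $\Pi$.

**Proof of Theorem 4.** We may assume that not all points coincide. Let $U$ be the set of unit vectors $(p-q)/\|p-q\|$ for distinct $p,q\in P$, and let $K$ be its convex hull. Then $0\in K$ and $w(K)=w(U)\le2\sqrt{\log n}$. Let $T$ be the intersection of $\sqrt{\log n}\,K$ with the unit ball, so that $w(T)\le2\log n$.

Apply Theorem 1 with $t=\sqrt{\log n}$ to $U$, to $T$, and to the unit ball of $\mathrm{span}(U)$. The last set has width at most $\sqrt n$. With probability at least $1-3/n$, the following hold:

- (a) $\|p-q\|\le2\|\Pi(p-q)\|$ for all $p,q\in P$;
- (b) $\big|\|\Pi x\|-\|x\|\big|\le\zeta$ for all $x\in T$, where $\zeta=O(\log n/\sqrt k)$;
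- (c) $\|\Pi x\|=O(1+\sqrt{n/k})\,\|x\|$ for all $x\in\mathrm{span}(U)$.

Let $X$ and $Y$ be active at the same time in a projected run. Their centroid difference $x$ is the mean of $p-q$ over $(p,q)\in X\times Y$. Hence $x\in\mu K$, where $\mu$ is the mean of $\|p-q\|$. By (a) and Cauchy–Schwarz,
$$\mu^2\le4\big(\|\Pi x\|^2+\mathrm{Var}(\Pi X)+\mathrm{Var}(\Pi Y)\big).$$
The run on $\Pi P$ is exact, so Lemmas 5 and 6 bound each variance by $2\|\Pi x\|^2\log n$. Therefore
$$\|x\|\le\mu\le5\sqrt{\log n}\;\|\Pi x\|.\tag{4}$$

Apply (4) to the merged pair and (c) to a closest pair in the original space. This bounds the ratio by $O\big(\sqrt{\log n}\,(1+\sqrt{n/k})\big)=O(\sqrt n)$.

For the second claim, (4) shows that $x\in MT$, where $M=5\max\{\|x\|,\|\Pi x\|\}$. By (b), $\big|\|\Pi x\|-\|x\|\big|\le\zeta M$. So the true and projected distances of every active pair are within a factor $(1-5\zeta)^{-1}$ of each other. The ratio is at most $(1-5\zeta)^{-2}\le1+\epsilon$. ∎

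## 5 Lower Bound for Ward's Linkage

Ward's linkage multiplies squared distances by cluster sizes. For clusters of size $\Theta(n)$, a drift of $1/\sqrt k$ therefore changes the cost by $\Theta(n/k)$, and a single round of selection is enough.

**Theorem 5 (Lower Bound for Ward's Linkage).** *Let $d\ge n$, and let $\Pi$ be a Gaussian map with $k\ge C\log^3n$. There is an input of at most $n$ points on which, with probability at least $1-1/n$, every projected Ward run has ratio $\Omega(n/k)$.*

For smaller but sufficiently large $k$, using only $\lfloor\exp((k/C)^{1/3})\rfloor$ points gives ratio $\exp(\Omega(k^{1/3}))$. In the other direction, $k=O(n/\epsilon^2)$ preserves every Ward cost up to $1\pm\epsilon$, by Theorem 1 applied to the span of the input.

### 5.1 Instance Description

Let $N=2^H$ be the largest power of two with $6N+2\le n$, and put $\Lambda=N/(10k)$. We may assume $\Lambda\ge10$, since otherwise the theorem is trivial. In particular, $N\ge100$. Define
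$$\theta=\frac1{20(H+2)},\qquad\beta_j=0.6+j\theta ,$$
so that $\beta_j\in[0.6,\,0.65]$ for $0\le j\le H+2$.

Take a complete binary tree with $N$ leaves. Choose orthonormal vectors $u,f',f''$, a vector $f_v$ for each internal node, and a vector $e_i$ for each leaf. The root $\rho$ has anchor $0$. The children of a node $v$ of height $j$ have anchors $p_v\pm\sqrt{\beta_j2^{-j}}\,f_v$. The input consists of:

- for each leaf $i$, a set $Y_i$ of three copies of $p_i$, and the two points $x_i^\pm=p_i+u\pm e_i$;
- a set $Z$ of $N$ copies of $u+\sqrt{3/N}\,f'$;
- two *reference points* $nf''$ and $(n+\sqrt{2\Lambda})f''$.

The reference points have cost $\Lambda$ with each other. Each has cost at least $n^2/2$ with any cluster of non-reference points.

Let $\sigma_i=-\operatorname{sign}\langle\Pi e_i,\Pi u\rangle$. Put $A_i=Y_i\cup\{x_i^{\sigma_i}\}$ and $B_i=\{x_i^{-\sigma_i}\}$. For a node $v$, let $A_v$ and $B_v$ be the unions of these sets over the leaves below $v$. Let $\bar e_v$ be the mean of $\sigma_ie_i$ over the same leaves. Then
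$$\mathrm{cent}(A_v)=p_v+\tfrac14(u+\bar e_v),\qquad\mathrm{cent}(B_v)=p_v+u-\bar e_v .$$

### 5.2 Instance Analysis

For incomparable nodes $v,w$ of heights $a\le b$, define $F(v,w)=\|p_v-p_w\|^2/(2^{-a}+2^{-b})$.

**Lemma 7.** *If $v$ and $w$ are siblings, then $F(v,w)=\beta_{a+1}$. Otherwise $F(v,w)\ge\beta_{a+1}+\theta/2$.*

*Proof.* Let $h$ be the height of their lowest common ancestor. The identity $\sum_{j>a}\beta_j2^{-j}=\beta_{a+2}2^{-a}$ gives
$$\|p_v-p_w\|^2=\beta_{a+2}2^{-a}+\beta_{b+2}2^{-b}-4\theta\,2^{-h}.$$
For siblings, $a=b=h-1$, and the claim follows. If $a=b$ and $h\ge a+2$, then $F\ge\beta_{a+2}-\theta/2$. If $a<b$, then $h\ge b+1$, and the last two terms sum to at least $(\beta_{a+2}-\theta)2^{-b}$. In that case $F\ge\beta_{a+2}-\theta/3$. ∎

**Lemma 8.** *Let $v$ be a node of height $a$, and put $m=2^a$. The following hold for all signs.*

1. *If $w$ is incomparable with $v$, then $W(B_v,B_w)=F(v,w)+1$ and $W(A_v,A_w)=4F(v,w)+1/4$.*
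2. *$W(B_v,Z)\ge1+\beta_{a+2}$, and $W(B_\rho,Z)=2$.*
3. *$W(A_i,B_v)\ge1.7$ for every leaf $i$.*
4. *$W(A_v,Z)$ and $W(A_v,B_\rho)$ are at least $3.5$. If $v=\rho$, they are at least $4\Lambda$.*

*Proof.* Item 1 follows from the centroid formulas and $\|\bar e_v\|^2=1/m$.

For item 2, we have $\|p_v\|^2=\beta_{a+2}/m-\beta_{H+2}/N$. Hence
$$W(B_v,Z)=\frac{N(1+\beta_{a+2})+m(3-\beta_{H+2})}{N+m}.$$
This gives both claims, since $3-\beta_{H+2}\ge1+\beta_{a+2}$.

For item 3, split the squared distance into its $u$-, $e$- and $f$-coordinates. If $i$ is below $v$, these contribute at least $\frac9{16}$, $\frac1{16}+\frac3{2m}$ and $0.6(1-\frac1m)$. Otherwise they contribute at least $\frac9{16}$, $\frac1{16}+\frac1m$ and $0.6(1+\frac1m)$. In both cases,
$$W(A_i,B_v)\ge\frac{4m}{m+4}\Big(1.225+\frac{0.9}m\Big)=\frac{4.9m+3.6}{m+4}\ge1.7 .$$

For item 4, the squared distance is at least $\frac9{16}+0.6(\frac1m-\frac1N)\ge\frac12(1+\frac1m)$. So the cost is at least $2(m+1)N/(4m+N)$. This expression increases with $m$. It exceeds $3.5$ at $m=1$ and $0.4N\ge4\Lambda$ at $m=N$. ∎

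**Proof of Theorem 5.** Apply Lemma 1 to all differences among the input points and the centroids of the sets $A_v$ and $B_v$. The functional $\tau$ equals $\kappa/4$ on each $\mathrm{cent}(A_v)$ and $-\kappa$ on each $\mathrm{cent}(B_v)$. It has size at most $\kappa$ on input points, and it vanishes on $Z$.

Let $x$ be the centroid difference of a pair that is active in one of the phases below. For a pair $(B_v,Z)$ we have $x\perp u$ and $|\tau(x)|=\kappa$, so
$$\|\Pi x\|^2\ge(1-\eta)^2\big(\|x\|^2+\kappa^2\big).\tag{5}$$
For two $A$-clusters or two $B$-clusters, $\tau(x)=0$. Every other pair has $\|x\|\ge3/4$ and $|\tau(x)|\le2\kappa$.

Since $k\ge C\log^3n$, both $\eta$ and $\kappa$ are at most a small constant times $\theta$. So every projected cost is at least $1-\theta/100$ times the true cost. Except for the pairs $(B_v,Z)$, it is also at most $1+\theta/100$ times the true cost.

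The run first merges coincident points, forming $Z$ and the sets $Y_i$. It then has three phases.

*Phase 1: selection.* Suppose each leaf $i$ is represented either by $Y_i,x_i^+,x_i^-$ or by $A_i,B_i$. The pairs $(Y_i,x_i^\pm)$ cost $1.5$. All other pairs cost at least $1.6$:

- Within a leaf, $(x_i^+,x_i^-)$ costs $2$ and $(A_i,B_i)$ costs at least $1.7$.
- Across leaves, the anchors have squared distance at least $1.2$. The cost is at least $\frac12(1.2+2)$, $\frac34(1.2+1)$ or $\frac32(1.2)$, according to whether two, one or none of the clusters are singletons.
- The cost of $(Y_i,Z)$ is at least $3N/(N+3)$. Lemma 8 covers $Z$ paired with $A_i$ or $x_i^\pm$.
- Pairs with a reference point cost at least $\Lambda\ge10$.

So the run merges each $Y_i$ with whichever of $x_i^\pm$ is closer in the projection. Comparing $\|\Pi(u+e_i)\|$ with $\|\Pi(u-e_i)\|$ shows that this is $x_i^{\sigma_i}$.

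*Phase 2: building $B_\rho$.* Suppose the active $B$-clusters are sets $B_v$ with $v\ne\rho$, and let $a$ be their least height. Two siblings of height $a$ are then active, at cost $1+\beta_{a+1}\le1.65$. By Lemmas 7 and 8, every pair other than two sibling $B$-clusters costs at least $\theta/2$ more. The projection preserves this comparison. So the run merges sibling $B$-clusters until it forms $B_\rho$.

By (5), the projected cost of $(B_\rho,Z)$ is at least
$$(1-\eta)^2\,\frac{N\kappa^2}{2}=(1-\eta)^2\frac{N}{\pi k}\ge3\Lambda .$$

*Phase 3: building $A_\rho$.* In the same way, the lowest sibling $A$-clusters cost at most $2.85$. Apart from $(B_\rho,Z)$, every pair other than two sibling $A$-clusters costs at least $2\theta$ more. The pair $(B_\rho,Z)$ has projected cost at least $30$. So the run merges sibling $A$-clusters until it forms $A_\rho$.

Now only $A_\rho$, $B_\rho$, $Z$ and the reference points remain. The reference pair has projected cost less than $2\Lambda$, and all other pairs have projected cost at least $3\Lambda$. The run therefore merges the reference pair at true cost $\Lambda$, while $(B_\rho,Z)$ is available at true cost $2$. Its ratio is at least $\Lambda/2=\Omega(n/k)$. ∎

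## 6 Conclusion

The feedback between merges and randomness that Bateni et al. guard against can break a random projection on a fixed input. For centroid linkage it raises the required dimension by exactly a logarithmic factor. For Ward's linkage with Gaussian maps it raises the dimension to linear.

Our lower bounds concern a single map chosen in advance. They do not apply to algorithms that redraw their randomness or consult the original distances. The centroid instances also rely on near-ties among the gates. An open question is whether $O(\log n)$ dimensions suffice for a variant of centroid linkage that resolves near-ties at random.

## A Proof of Lemma 1

Extend $(e_i)_{i\in I}$ to an orthonormal basis $(e_j)_{j\in J}$ of $u^\perp$. Put $g=\Pi u$ and $\hat g=g/\|g\|$. By Gaussian concentration, $\|g\|=1\pm O(\sqrt{\log n/k})$ with probability at least $1-n^{-2}$. Condition on such a $g$. We can write
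$$\Pi e_j=\frac{N_j}{\sqrt k}\,\hat g+\Pi'e_j ,$$
where the $N_j$ are independent standard Gaussians. The map $\Pi':u^\perp\to\hat g^\perp$ is independent of them and has independent $N(0,1/k)$ entries.

Now condition also on $\sigma$. For $i\in I$, this replaces $N_i$ by $-\sigma_i|N_i'|$, with the $N_i'$ independent standard Gaussians. The other variables keep their distribution, and the set $V_\sigma$ becomes fixed.

Write $x\in V_\sigma$ as $\alpha u+x'$ with $x'\perp u$. The coordinate of $\Pi x$ along $\hat g$ is
$$\alpha\|g\|+\frac1{\sqrt k}\sum_{j\in J}\langle x',e_j\rangle N_j .$$
The second term has mean $-\tau(x)$, and it is a $(\|x'\|/\sqrt k)$-Lipschitz function of independent standard Gaussians. The component of $\Pi x$ orthogonal to $\hat g$ is $\Pi'x'$. Its norm is distributed as $\|x'\|/\sqrt k$ times the norm of a standard Gaussian vector in $\mathbb R^{k-1}$.

By Gaussian concentration, except with probability $n^{-5}$, the planar vector
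$$\big(\langle\Pi x,\hat g\rangle,\ \|\Pi'x'\|\big)$$
lies within $O(\sqrt{\log n/k})\,\|x\|$ of $(\alpha-\tau(x),\ \|x'\|)$. The first vector has norm $\|\Pi x\|$, and the second has norm $\|x-\tau(x)u\|$. A union bound over $V_\sigma$ completes the proof. ∎
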